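\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{keylemma}[theorem]{Key Lemma}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Between Linear and Quadratic I/O for Approximate Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial method approximates attention through an intermediate matrix with $r$ rows, which is either kept in fast memory or saved to slow memory. We ask what the I/O cost becomes when this matrix does not fit and only the output may be saved. We determine the worst-case answer for $n$ tokens, error $\epsilon=n^{-c}$, dimension $\Omega(\log n)\le d\le n^{o(1)}$ and logits of size $o(\log n)$. Define $M_*$ by $1/\ln M_*=1/\ln r+1/\ln(1/\epsilon)$. With $M=M_*^{\mu}\le n$ words of fast memory, where $\mu\le1$, the optimal cost is
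\[ n^{1+o(1)}\cdot\min\{\epsilon^{-2(1-\mu)},\,n/M\}. \]
Thus a continuous range of optimal costs lies between linear I/O and the cost of FlashAttention. We attain it with an algorithm that rereads a sample of the keys and caches a sketch of the sampling error. The matching lower bound is unconditional and covers all randomized algorithms. As consequences, we obtain the worst-case time--space exponent in the regime of Alman and Song, and we extend the tight streaming lower bound of Chen et al.\ from dimension $\log^a n$ with $a>2$ to every $a>1$, and from one pass to the optimal number of passes.
\end{abstract}

\section{Introduction}

An attention layer receives query, key and value matrices $Q,K,V\in[-1,1]^{n\times d}$, with rows $q_i,k_i,v_i$, and returns the matrix with rows
\begin{equation}\label{eq:att}
\Att(Q,K,V)_i=\frac{\sum_{u=1}^n e^{\beta\ip{q_i}{k_u}/d}\,v_u}{\sum_{u=1}^n e^{\beta\ip{q_i}{k_u}/d}} .
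\end{equation}
Here $\beta$ absorbs the scaling factor and the magnitude of the queries and keys, so every logit lies in $[-\beta,\beta]$. Direct evaluation takes time quadratic in $n$. Alman and Song~\cite{AS} avoid this by replacing the exponential with a polynomial of degree $g$. The keys and values then enter only through a matrix $H$ of moments, which has $r=\binom{d+g}{g}$ rows.

A second measure of cost is the number of words moved between slow memory and a fast memory of size $M$~\cite{HK}. FlashAttention~\cite{FA1,FA2} moves $O(n^2d^2/M)$ words, and Saha and Ye~\cite{SY} give a matching bound, for $M\ge d^2$, on algorithms that compute the entries of $QK^\top$. Papp, Sobczyk and Zouzias~\cite{PSZ} show that the polynomial method needs only $O(nd)$ transfers when $H$ fits in fast memory, and at most $O(nrd^2/M)$ otherwise. Their lower bounds beyond $\Omega(nd)$ concern one computational graph.

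When $H$ is too large, the algorithms of~\cite{PSZ} write it to slow memory. That paper sets aside ``fusion-based'' strategies, which never save $H$, because saving it is cheap. FlashAttention, in the loop order of~\cite{FA2}, needs no such storage: it writes each output once and writes nothing else. We call an algorithm with this property \emph{fused}, and ask:
\begin{quote}
\emph{If only a small part of $H$ fits in fast memory and nothing can be saved, how much rereading of the input makes up for the rest?}
\end{quote}

The closest earlier work treats the case of no rereading at all. Improving on~\cite{KSH}, Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov~\cite{CFI} summarize the keys and values in one pass, using low-degree moments and a coreset. For $d=\Theta(\log^a n)$ and $\beta=(\log n)^{o(1)}$ their summary has size $(1/\epsilon)^{1-1/a+o(1)}$, and they prove a matching one-pass lower bound when $a>2$. Their results do not say what can be done with less memory. We show that below this size the cost rises gradually, and we find the rate.

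\subsection{Contributions}

Throughout, $c>0$ is a constant, $C_0$ is a sufficiently large constant, and
\begin{equation}\label{eq:regime}
\epsilon=n^{-c},\qquad \Omega(\log n)\le d\le n^{o(1)},\qquad 1\le\beta\le o(\log n),\qquad C_0d^2\le M\le n .
\end{equation}
The degree $g$, and hence $r$, is fixed in Section~\ref{sec:poly}. We define the \emph{critical memory size} $M_*$ and the \emph{rereading factor} $\Lambda$ by
\begin{equation}\label{eq:lambda}
\frac1{\ln M_*}=\frac1{\ln r}+\frac1{\ln(1/\epsilon)},\qquad
\mu=\min\Big\{1,\frac{\ln M}{\ln M_*}\Big\},\qquad
\Lambda=\epsilon^{-2(1-\mu)} .
\end{equation}
There are three cases, summarized in Table~\ref{tab:bounds}.
\begin{itemize}
\item \textbf{Case I:} $M\ge M_*$. An accurate summary of all keys and values fits in fast memory.
\item \textbf{Case II:} $M<M_*$ and $\Lambda M<n$. A coarser summary fits, and it can be repaired by rereading about $\Lambda M$ keys. This case is the main subject of the paper.
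\item \textbf{Case III:} $M<M_*$ and $\Lambda M\ge n$. The repair would take all the keys.
\end{itemize}

\begin{theorem}[Cases I--III]\label{th:main}
Under \eqref{eq:regime}, the optimal worst-case I/O cost of a fused randomized algorithm for Approximate Attention is
\[ n^{1+o(1)}\cdot\min\{\Lambda,\ n/M\}. \]
\end{theorem}

The lower bound assumes nothing about what the algorithm computes in fast memory. In the dimension considered by Alman and Song, our algorithm also has the optimal running time for its workspace.

\begin{theorem}[Time and space]\label{th:time}
Let $\epsilon,\beta$ be as in \eqref{eq:regime}, let $d=\Theta(\log n)$, and fix $\alpha\in(0,1]$. On a randomized word RAM with read-only input, write-only output and $r^\alpha$ words of workspace, the optimal worst-case time for Approximate Attention is
\[ n^{1+\min\{1,\ 2c(1-\alpha)\}+o(1)} . \]
\end{theorem}

The savings in Case II depend on random access. An algorithm that only scans its input gains nothing over FlashAttention below the critical size.

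\begin{theorem}[Passes]\label{th:pass}
Assume \eqref{eq:regime} and $M\le\min\{M_*,n\}^{1-\delta}$ for a constant $\delta>0$. Then the optimal number of passes of a fused scanning algorithm is $\Theta(nd/M)$.

In particular, let $d=\Theta(\log^a n)$ for any constant $a>1$, and let $1\le\beta\le(\log n)^{o(1)}$. Then the streaming attention problem of~\cite{CFI}, with radius $\sqrt\beta$, requires space $\min\{n,(1/\epsilon)^{1-1/a}\}^{1-o(1)}$.
\end{theorem}

This shows that the algorithm of~\cite{CFI} is also optimal in the remaining range $1<a\le2$.

\begin{table}[t]
\centering
\caption{Optimal fused I/O cost, up to factors $n^{o(1)}$. Every lower bound is algorithm-agnostic.}
\label{tab:bounds}
\begin{tabular}{llll}
\toprule
 & Regime & Cost & Attained by\\
\midrule
Case I & $M\ge M_*$ & $n$ & a summary in fast memory\\
Case II & $M<M_*$, $\Lambda M<n$ & $n\,\epsilon^{-2(1-\mu)}$ & moments, a sample, and a sketch of its error\\
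Case III & $M<M_*$, $\Lambda M\ge n$ & $n^2/M$ & FlashAttention\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Parameters and discussion}

Take first $d=\log^2n$, $\beta=1$ and $\epsilon=1/n$. Then $r=n^{1+o(1)}$ and $M_*=n^{1/2+o(1)}$. For $M=n^x$, the exponent of the optimal cost is
\[ 2-x\ \text{ for } x\le\tfrac13,\qquad 3-4x\ \text{ for }\tfrac13\le x\le\tfrac12,\qquad 1\ \text{ for }x\ge\tfrac12 . \]
At $M=n^{0.45}$ our algorithm costs $n^{1.2+o(1)}$. FlashAttention costs $n^{1.55+o(1)}$, and so do the algorithms of~\cite{PSZ}, although they use slow memory freely. The summary of~\cite{CFI} does not fit.

Next take $d=\Theta(\log n)$ and $\epsilon=1/n$, so that $r=n^{o(1)}$. By Theorem~\ref{th:time}, the optimal time stays almost quadratic up to workspace $\sqrt r$, and it is $n^{3/2+o(1)}$ at workspace $r^{3/4}$. Almost-linear time requires workspace $r^{1-o(1)}$. So the parameter $r$, which enters~\cite{AS,PSZ} through a particular algorithm, is a property of the problem.

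Finally, an algorithm that keeps $S$ words of scratch data in slow memory can be simulated by a fused algorithm with $O(M+S)$ words. Our lower bounds apply to it with this larger memory size.

\section{Preliminaries}

\subsection{Approximate attention}

\begin{problem}[Approximate Attention~\cite{AS}]
Given $Q,K,V$, output an $n\times d$ matrix that differs from $\Att(Q,K,V)$ by at most $\epsilon$ in every entry.
\end{problem}

A randomized algorithm must succeed with probability at least $2/3$ on every input. In the normalization of~\cite{AS}, entries of magnitude $B$ give $\beta=B^2$, so \eqref{eq:regime} corresponds to their condition $B=o(\sqrt{\log n})$. All statements are for sufficiently large $n$.

\subsection{The polynomial method}\label{sec:poly}

Write $\eta_t=\beta^t/t!$. Let $g$ be the least integer with $\sum_{t>g}\eta_t\le\epsilon e^{-\beta}/8$, and let $r=\binom{d+g}{g}$. Expanding $\ip qk^t$ into monomials expresses $\frac1n\sum_u\ip q{k_u}^tv_u$ through $q$ and the \emph{moments} $\frac1n\sum_u f(k_u)v_u$, where $f$ ranges over the monomials of degree $t$. The moments of degree at most $g$ are the rows of $H$. We use the following estimates, proved in Appendix~\ref{app:param}.

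\begin{lemma}\label{lem:param}
We have $g\to\infty$, $\beta=o(g)$, $g=o(\log n)$, and
\[ (\beta/g)^g=\epsilon^{1+o(1)},\qquad r=(d/g)^{(1+o(1))g},\qquad d=r^{o(1)} . \]
For every constant $\zeta>0$, uniformly over integers $t\in[\zeta g,g]$,
\[ \eta_t=\epsilon^{t/g+o(1)}\qquad\text{and}\qquad\binom{d+t}{t}=r^{t/g+o(1)} . \]
\end{lemma}

Thus factors $d^{O(1)}$, $2^{O(g)}$ and $e^{O(\beta)}$ are all $n^{o(1)}$. When $M\le M_*$ we put $\alpha=\ln M/\ln r\in(0,1)$, and \eqref{eq:lambda} becomes
\begin{equation}\label{eq:alpha}
\Lambda M^2=\epsilon^{-2(1-\alpha)} .
\end{equation}

\subsection{Model of computation}

A word has $\Theta(\log n)$ bits, with a sufficiently large constant depending on $c$. Each input entry is a fixed-point number that occupies one word of read-only slow memory. The entire state of a \emph{fused} algorithm consists of $M$ words. In one step the algorithm may load an input entry of its choice, change its state arbitrarily, or write an output entry. Each output entry is written once, in any order, and cannot be read back. The cost is the worst-case number of loads and writes.

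This is the branching program model of Borodin and Cook~\cite{BC}. Our lower bounds allow any distribution over deterministic algorithms, and give the algorithm a free counter of its loads. A \emph{scanning} algorithm works in passes, each of which reads $Q$, $K$ and $V$ row by row, with the three matrices interleaved in any way.

\section{The I/O Cost of Fused Approximate Attention}

We first explain the bound, then state two key lemmas and derive the theorems from them. The key lemmas are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Intuition: sketching the sampling error}

With $M=r^\alpha$ words we can keep the moments up to degree about $\alpha g$. The rest of the exponential series has size about $\epsilon^\alpha$. Averaging this remainder over $h$ sampled keys has error $\epsilon^\alpha/\sqrt h$. Alternatively, replacing it by $M$ random features has error $\epsilon^\alpha/\sqrt M$.

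These two gains can be multiplied. We fix the sample in advance, and use the random features to sketch the \emph{difference} between the full average and the sample average. The error drops to $\epsilon^\alpha/\sqrt{hM}$, which by \eqref{eq:alpha} equals $\epsilon$ when $h=\Lambda M$. The sample is too large to keep, but its addresses come from a short seed. We reread it once for every batch of about $M$ queries, at a cost of about $\Lambda$ per query.

The split into low and high degrees is also the starting point of~\cite{CFI}. Our random features are a variant of those of Kar and Karnick~\cite{KK}. The estimator is a mixed difference, as in multi-index Monte Carlo~\cite{HNT}, and its variance comes from Hoeffding's decomposition~\cite{Hoe}. Control variates have been applied to attention in~\cite{ZYWK}.

For the lower bound, we hide about $M$ real parameters in the keys, as sums of $h$ independent contributions in total. An algorithm that has read a small fraction of the contributions remains uncertain about most of these parameters. We then choose the queries so that \emph{every} large enough set of outputs is sensitive to this uncertainty. The counting method of~\cite{BC}, used for matrix problems by Abrahamson~\cite{Abr}, turns this into a bound on the loads.

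The choice of queries is the main difficulty, since we can lose only a factor $n^{o(1)}$ and the dimension may be as small as $\log n$. It rests on a small-ball estimate for random tensors. Such estimates have been studied in~\cite{BCMV,Ver,HP}; we derive the form that we need from a determinant inequality (Lemma~\ref{lem:tensor}).

\subsection{Cases I--III: proof of Theorem~\ref{th:main}}

In both key lemmas, $\delta\in(0,1)$ is a constant and $h$ is an integer.

\begin{keylemma}\label{key:upper}
If $M\le M_*$ and $n^\delta\Lambda M\le h\le n$, then Approximate Attention has a fused algorithm with I/O cost $n^{1+o(1)}h/M$ and running time $n^{1+o(1)}h$.
\end{keylemma}

\begin{keylemma}\label{key:lower}
If $n^\delta M\le h\le\min\{n,\,n^{-\delta}\Lambda M\}$, then every fused algorithm for Approximate Attention makes $\Omega(nhd^2/M)$ loads, and every fused scanning algorithm makes $\Omega(nd/M)$ passes.
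\end{keylemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\delta$ and write $\Lambda'=\min\{\Lambda,n/M\}$. If $M>M_*$, we use only $\lfloor M_*\rfloor$ words. This is at least $C_0d^2$ by Lemma~\ref{lem:param}, and it changes $\Lambda'$ from $1$ to $n^{o(1)}$. So for the upper bound assume $M\le M_*$, and let $h=\lceil n^\delta\Lambda M\rceil$. If $h\le n$, apply Key Lemma~\ref{key:upper}. Otherwise $n/M<n^\delta\Lambda$, and we run FlashAttention, which scans $K$ and $V$ once for each batch of $\Theta(M/d)$ queries. Either way the cost is at most $n^{1+\delta+o(1)}\Lambda'$.

For the lower bound, if $\Lambda'<2n^{2\delta}$ then the $nd$ writes already cost $\Omega(n^{1-2\delta}\Lambda')$. Otherwise $h=\lfloor n^{-\delta}\Lambda'M\rfloor$ satisfies the hypothesis of Key Lemma~\ref{key:lower}, which gives $\Omega(n^{1-\delta}\Lambda')$. Since $\delta$ was arbitrary, the theorem follows.
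\end{proof}

\subsection{Time and passes}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Since $g=o(d)$, Lemma~\ref{lem:param} gives $\ln r=o(d)=o(\log n)$. Hence $M_*=r^{1-o(1)}$. For $M=r^\alpha$ we get $M=n^{o(1)}$ and $\Lambda=n^{2c(1-\alpha)+o(1)}$. Time is at least I/O cost, so Theorem~\ref{th:main} gives the lower bound. The two algorithms in its proof take time $n^{1+o(1)}h$ and $n^{2+o(1)}$, which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pass}]
FlashAttention uses $O(nd/M)$ passes. For the lower bound, note that $\Lambda\ge n^{2c\delta}$ and $n/M\ge n^\delta$. So Key Lemma~\ref{key:lower} applies with $\delta'=\delta\min\{1,c\}/2$ and $h=\lceil n^{\delta'}M\rceil$.

For the second claim, Lemma~\ref{lem:param} gives $g=(c+o(1))\ln n/\ln\ln n$ and $\ln r=(a-1+o(1))\ln(1/\epsilon)$. Hence $M_*=(1/\epsilon)^{1-1/a+o(1)}$. After scaling by $\sqrt{\beta/d}$, our queries and keys have Euclidean norm at most $\sqrt\beta$. A streaming algorithm in the sense of~\cite{CFI} answers any fixed query, with probability $0.99$, within Euclidean error $\epsilon\|\pi\|_2\|V\|_F$, where $\pi$ is the vector of softmax weights. On our inputs this is at most $\epsilon e^{2\beta}\sqrt d\le n^{-c'}$, for any constant $c'<c$. We run $O(\log n)$ independent copies on $K,V$, and answer each row of $Q$ by coordinatewise medians. This is a fused scanning algorithm with one pass. Apply the first claim with $c'$, and let $c'\to c$ and $\delta\to0$.
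\end{proof}

\section{Discussion and Conclusion}

When the moment matrix cannot be stored, memory and rereading can be exchanged at a definite rate. On a logarithmic scale, the cost per token falls along a straight line from $1/\epsilon^2$, the cost of plain sampling, to $1$ at the critical size $M_*$. FlashAttention caps this line at $n/M$, and no fused algorithm improves on the result by a polynomial factor.

The lower bounds concern total workspace. They do not apply when scratch space is unlimited, or when the output array can be read back and used as scratch space. Our results are also asymptotic, and the factors $n^{o(1)}$ include terms exponential in $g$, so we make no claim about practical speed. It remains open to find the tradeoff for $\beta=\Theta(\log n)$, where the normalization in \eqref{eq:att} varies by polynomial factors.

\appendix

\section{Proof of Key Lemma~\ref{key:upper}}\label{app:upper}

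\subsection{The estimator}

Write $\hat x=x/\sqrt d$, so that $\|\hat q_i\|_2,\|\hat k_u\|_2\le1$. Append a coordinate $1$ to each $v_u$. It suffices to estimate, for every query $q$ and every $j\le d+1$, the number
\[ \frac1n\sum_u e^{\beta\ip{\hat q}{\hat k_u}}v_{uj} \]
within $\epsilon e^{-\beta}/4$. Indeed, for $j=d+1$ this is the denominator of \eqref{eq:att} divided by $n$. It is at least $e^{-\beta}$ and bounds the other $d$ numbers in absolute value, so each ratio has error at most $2\epsilon/3$. Truncating the series at degree $g$ uses at most half of the allowed error.

Let $\zeta=\delta/(8c)$. Set $\ell=\lfloor(\alpha-\zeta)g\rfloor$ if $\alpha\ge2\zeta$, and $\ell=0$ otherwise. We evaluate the terms of degree below $\ell$ from their moments. If $\ell=0$ there are none. Otherwise, by Lemma~\ref{lem:param}, they occupy at most $(d+1)\binom{d+\ell}{\ell}=r^{\alpha-\zeta+o(1)}\le M/4$ words. In both cases
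\begin{equation}\label{eq:eta}
\eta:=\max_{t\ge\ell}\eta_t\le\epsilon^{\alpha-2\zeta}n^{o(1)}=\epsilon^\alpha n^{\delta/4+o(1)} ,
\end{equation}
since $\eta=\eta_\ell$ when $\ell>0$, and $\eta\le e^\beta$ when $\ell=0$.

It remains to handle $R(q,k)=\sum_{t=\ell}^g\eta_t\ip{\hat q}{\hat k}^t$. For uniformly random $\omega=(\omega_1,\dots,\omega_g)\in(\{\pm1\}^d)^g$, define
\[ \chi_\omega(x)=\sum_{t=\ell}^g\sqrt{\eta_t}\ \ip{\omega_1}{\hat x}\cdots\ip{\omega_t}{\hat x}. \]
Then $\E_\omega[\chi_\omega(q)\chi_\omega(k)]=R(q,k)$, because a product of terms of degrees $t<t'$ is linear in $\omega_{t'}$ and so has mean zero. Also $\E\ip{\omega_t}{\hat x}^4\le3$, so the $L^4$ norm of $\chi_\omega(x)$ is at most $(g+1)3^{g/4}\sqrt\eta$.

Fix $q$ and $j$, let $u\in[n]$ be uniform, and put $Y(\omega,u)=\chi_\omega(q)\chi_\omega(k_u)v_{uj}$. The number we want is $F=\frac1n\sum_uR(q,k_u)v_{uj}=\E Y$. By Cauchy--Schwarz,
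\begin{equation}\label{eq:Y}
\E Y^2\le(g+1)^43^g\eta^2=n^{o(1)}\eta^2 .
\end{equation}
Draw $\omega^1,\dots,\omega^p$ uniformly and pairwise independently, where $p=Mn^{-o(1)}$ is fixed below. Independently of these, draw $u_1,\dots,u_h\in[n]$ uniformly and pairwise independently. The \emph{sketch of the sampling error} is the $p\times(d+1)$ matrix with rows
\[ \Delta_s=\frac1n\sum_{u=1}^n\chi_{\omega^s}(k_u)v_u-\frac1h\sum_{i=1}^h\chi_{\omega^s}(k_{u_i})v_{u_i}. \]
It does not depend on the query. Our estimate of $F$ is
\begin{equation}\label{eq:est}
\widehat F=\frac1h\sum_{i=1}^hR(q,k_{u_i})v_{u_ij}+\frac1p\sum_{s=1}^p\chi_{\omega^s}(q)\Delta_{sj}.
\end{equation}

\begin{lemma}\label{lem:var}
$\E(\widehat F-F)^2\le\E Y^2/(ph)$.
\end{lemma}

\begin{proof}
Let $Y^\circ=Y-\E_\omega Y-\E_uY+\E Y$. This is an orthogonal projection of $Y$, so $\E(Y^\circ)^2\le\E Y^2$. It has mean zero in either argument when the other is fixed. Substituting the definition of $\Delta$ into \eqref{eq:est} gives
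\[ \widehat F-F=-\frac1{ph}\sum_{s,i}Y^\circ(\omega^s,u_i). \]
Consider two terms $(s,i)\ne(s',i')$. If $s\ne s'$, then conditionally on $u_i,u_{i'}$ they are independent and have mean zero. If $i\ne i'$, the same holds conditionally on $\omega^s,\omega^{s'}$. So the $ph$ terms are uncorrelated.
\end{proof}

By \eqref{eq:alpha}, $ph\ge n^{\delta-o(1)}\epsilon^{-2(1-\alpha)}$. With \eqref{eq:eta} and \eqref{eq:Y}, the root mean square error is therefore at most $\epsilon n^{-\delta/4+o(1)}$. By Chebyshev's inequality, the error exceeds $\epsilon e^{-\beta}/16$ with probability $o(1)$. We take the median of $\nu=O(\log n)$ independent repetitions. Then all $n(d+1)$ estimates are accurate simultaneously with probability $1-o(1)$.

\subsection{The I/O strategy}

Let $p=\lfloor M/(16\nu d)\rfloor$, which is positive for large $C_0$. Each repetition needs a seed of $O(d)$ words. We obtain $\omega^s$ by applying a random affine Toeplitz map over $\mathbb F_2$ to the bits of $s$, which takes $O(gd+\log n)$ random bits. We obtain $u_i$ from $O(\log n)$ independent uniform residues modulo $n$, by adding those selected by the bits of $i\ge1$. Both are standard pairwise independent constructions.

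The algorithm first scans $K,V$ once and reads each of the $\nu$ samples once, accumulating the moments and the $\nu$ sketches. It then loads the queries in batches of $p$. For each batch it rereads the samples, evaluates \eqref{eq:est} and the low-degree terms, takes medians, divides, and writes the outputs.

The moments take at most $M/4$ words. The sketches, the batch and its accumulators take at most $3\nu p(d+1)\le3M/8$ words. Seeds and temporary values take $O(\nu d)=O(d^2)$ words, so everything fits. The I/O cost is $O(nd+\nu hd\cdot n/p)=n^{1+o(1)}h/M$. The time is $n^{1+o(1)}(M+h)=n^{1+o(1)}h$.

Finally, rounding is harmless. The algorithm forms at most $n^3$ distinct products $\ip{\omega_1}{\hat x}\cdots\ip{\omega_t}{\hat x}$, each with second moment at most $1$. With probability $1-1/n$, all are at most $n^2$ in absolute value. Each estimate is then a sum of polynomially many terms of polynomial magnitude. We compute inner products exactly and the rest in floating point with $O(\log n)$ bits, which adds an error below $\epsilon e^{-\beta}/16$. \qed

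\section{Proof of Key Lemma~\ref{key:lower}}\label{app:lower}

The hypothesis implies $\Lambda>1$, so $M<M_*$ and \eqref{eq:alpha} holds. We may assume that the algorithm makes at most $n^3$ loads, as both claims are trivial otherwise. A \emph{configuration} consists of the fast memory and the load counter. There are at most $n^{C_1M}$ configurations, for a constant $C_1$.

\subsection{The hard instances}

Set
\[ m=\Big\lceil\frac{5(C_1+1)}{\delta}\Big\rceil M,\qquad\gamma=\frac{\delta}{32(c+2)},\qquad\rho=\frac\beta d . \]
Let $b$ be the largest power of two that is at most $d/(4g)$; note that $b\to\infty$. Let $\ell$ now denote the least integer with $\gamma b^\ell\ge m$. Put $N=b^\ell=Mn^{o(1)}$ and $\kappa=\rho b$, so that $\beta/(8g)<\kappa\le1$.

Lemma~\ref{lem:param} gives $\ln b=(1+o(1))(\ln r)/g$, and hence $\ell\le(\alpha+o(1))g$. Therefore $\ell b\le d/2$, and
\begin{equation}\label{eq:kappa}
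(\kappa/20)^\ell\ge\Big(\frac{\beta}{160g}\Big)^{(\alpha+o(1))g}=\epsilon^\alpha n^{-o(1)} .
\end{equation}
We divide the coordinates into $\ell$ blocks of size $b$, followed by $d'=d-\ell b\ge d/2$ further coordinates.

The instances below have real entries, and the algorithm receives them rounded to one word. Rounding changes each logit by $o(\epsilon)$, and so changes each output by at most $\epsilon$. A correct answer is thus within $2\epsilon$ of the attention matrix of the real instance.

\paragraph{Queries.}
Let $W$ be a $b\times b$ Hadamard matrix, with rows $w_1,\dots,w_b\in\{\pm1\}^b$. Each query has the form $q_i=(q_i^{(1)},\dots,q_i^{(\ell)},1,\dots,1)$, with $q_i^{(t)}\in[-1,1]^b$. Define the $n\times N$ matrix
\[ \Phi_{iz}=\prod_{t=1}^\ell\exp\big(\rho\ip{q_i^{(t)}}{w_{z_t}}\big),\qquad z\in[b]^\ell . \]
We fix the queries by the following lemma, proved in Appendix~\ref{app:queries}.

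\begin{lemma}\label{lem:queries}
The queries can be chosen so that the following holds. For every nonempty set $I$ of at most $m$ rows and every set $J$ of at least $(1-\gamma)N$ columns, there is $J'\subseteq J$ with $|J'|=|I|$ and
\[ |\det\Phi_{I,J'}|\ge(\epsilon^\alpha n^{-\delta/4})^{|I|} . \]
\end{lemma}

\paragraph{Values.}
Let $\mathcal V$ be a list of $d^{O(1)}$ vectors in $\{\pm1\}^d$ such that the coordinates of a random member are uniform and $4$-wise independent~\cite{ABI}. Repeated members are treated as distinct.

\begin{lemma}\label{lem:values}
Suppose that $\mathcal V'\subseteq\mathcal V$ omits fewer than $|\mathcal V|/12$ members. Then for each $j\in[d]$ there are coefficients $(\lambda_v)_{v\in\mathcal V'}$ with $\sum\lambda_vv=e_j$, $\sum\lambda_v=0$ and $\sum|\lambda_v|\le\sqrt2$.
\end{lemma}

\begin{proof}
For a unit vector $x\in\R^{d+1}$ and random $v\in\mathcal V$, the variable $\ip{x}{(v,1)}$ has second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, its square is at least $1/2$ with probability at least $1/12$. So this happens for some $v\in\mathcal V'$. As $x$ was arbitrary, the convex hull of the vectors $\pm(v,1)$, $v\in\mathcal V'$, contains the ball of radius $1/\sqrt2$. In particular it contains $(e_j,0)/\sqrt2$.
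\end{proof}

\paragraph{Keys.}
A \emph{type} is a pair $(z,v)\in[b]^\ell\times\mathcal V$. There are $P=N|\mathcal V|=Mn^{o(1)}\le h$ types. Divide the $n$ tokens into $h$ \emph{groups} of consecutive tokens, each of size at least $n/(2h)$. Assign types to groups so that each type gets at least $L=\lfloor h/P\rfloor\ge h/(2P)$ groups. All tokens of a group $G$ of type $(z,v)$ have value $v$ and key
\[ (w_{z_1},\dots,w_{z_\ell},\,y_{G,1},\dots,y_{G,d'}). \]
The \emph{hidden variables} $y_{G,t}$ are independent and uniform in $[0,1]$. They are the only random part of the input. If we put
\[ \theta_{z,v}=\sum_{G\text{ of type }(z,v)}\frac{|G|}{n}\exp\Big(\rho\sum_ty_{G,t}\Big), \]
then \eqref{eq:att} becomes
\begin{equation}\label{eq:out}
\Att_{ij}=\frac1{Z_i}\sum_{z,v}\Phi_{iz}v_j\theta_{z,v},\qquad Z_i=\sum_{z,v}\Phi_{iz}\theta_{z,v}\le e^\beta ,
\end{equation}
where $v_j$ is the $j$-th coordinate of $v$.

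\subsection{Few loads predict few outputs}

Let $\Gamma=\lfloor\gamma hd/96\rfloor$. We use one result on densities~\cite{RV}: a sum of $k$ independent real random variables, each with density at most $D$, has density $O(D/\sqrt k)$.

\begin{lemma}\label{lem:predict}
Suppose that a deterministic procedure adaptively inspects at most $\Gamma$ hidden variables. It then names a set $I$ of $m$ output positions and a guess $o_{ij}$ for each. The probability that $|o_{ij}-\Att_{ij}|\le2\epsilon$ for all $(i,j)\in I$ is at most $n^{-\delta m/5}$.
\end{lemma}

\begin{proof}
Condition on the inspected values. This fixes $I$ and the guesses, and the other hidden variables remain independent and uniform.

Call a group \emph{exposed} if all its $d'$ variables were inspected. Call a type \emph{dead} if more than $L/2$ of its groups are exposed, and \emph{alive} otherwise. At most $2\Gamma/d$ groups are exposed, so at most $4\Gamma/(dL)\le\gamma P/12$ types are dead. Let $J$ be the set of $z$ for which fewer than $|\mathcal V|/12$ types $(z,v)$ are dead. Then $|J|\ge(1-\gamma)N$.

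Define the $m\times P$ matrix $X$ by $X_{(i,j),(z,v)}=\Phi_{iz}(v_j-o_{ij})$. By \eqref{eq:out}, we have $(X\theta)_{ij}=Z_i(\Att_{ij}-o_{ij})$. So if all guesses are accurate, then
\begin{equation}\label{eq:box}
\|X\theta\|_\infty\le2\epsilon e^\beta .
\end{equation}

We next find a large minor of $X$ among the alive columns. For each nonempty $I_j=\{i:(i,j)\in I\}$, take $J_j\subseteq J$ from Lemma~\ref{lem:queries}. Let $B$ be the $m\times m$ block diagonal matrix with blocks $\Phi_{I_j,J_j}$. Its column $(z,j')$ has entry $\Phi_{iz}\mathbf 1[j=j']$ in row $(i,j)$. Apply Lemma~\ref{lem:values} to $j'$ and to those $v$ for which $(z,v)$ is alive. The resulting coefficients satisfy
\[ \sum_v\lambda_vX_{(i,j),(z,v)}=\Phi_{iz}\Big(\sum_v\lambda_vv_j-o_{ij}\sum_v\lambda_v\Big)=\Phi_{iz}\mathbf 1[j=j'] . \]
So each column of $B$ is a combination of alive columns of $X$, with coefficients of total absolute value at most $\sqrt2$. By multilinearity of the determinant, some set $T$ of $m$ alive types has
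\[ |\det X_T|\ge2^{-m/2}|\det B|\ge(\epsilon^\alpha n^{-\delta/4}/\sqrt2)^m . \]

In every unexposed group whose type is in $T$, select one uninspected variable. Condition on all variables that are not selected. The contribution of such a group to $\theta_{z,v}$ is an increasing function of its selected variable, with derivative at least $\rho/(2h)$. Its density is therefore at most $2h/\rho$. Each type in $T$ has at least $L/2$ such groups. Hence the $m$ coordinates of $\theta_T$ are independent, and each has density at most
\[ O\Big(\frac{h}{\rho\sqrt L}\Big)=n^{o(1)}\sqrt{hM}. \]
The other coordinates of $\theta$ are fixed. So \eqref{eq:box} confines $\theta_T$ to a parallelepiped of volume $(4\epsilon e^\beta)^m/|\det X_T|$. By \eqref{eq:alpha} and $h\le n^{-\delta}\Lambda M$, its probability is at most
\[ \Big(n^{\delta/4+o(1)}\epsilon^{1-\alpha}\sqrt{hM}\Big)^m=\Big(n^{\delta/4+o(1)}\sqrt{h/(\Lambda M)}\Big)^m\le n^{-\delta m/5}. \qedhere \]
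\end{proof}

\subsection{Counting the loads}

By averaging, fix the randomness of the algorithm so that it is correct on our distribution with probability at least $2/3$. Each configuration defines a procedure as in Lemma~\ref{lem:predict}: run the algorithm from that configuration and report its next $m$ outputs. The procedure fails if these outputs never appear, if they repeat a position, or if they require more than $\Gamma$ distinct hidden variables.

The probability that any of these procedures succeeds is at most $n^{C_1M}n^{-\delta m/5}\le n^{-M}$. So there is an input on which the algorithm is correct and every procedure fails. On this input, any interval of the run that touches at most $\Gamma$ hidden variables writes fewer than $m$ outputs. Every division of the run into such intervals thus has at least $nd/m$ parts.

Cutting the run after every $\Gamma$ loads shows that the number of loads is at least $(nd/m-1)\Gamma=\Omega(nhd^2/M)$. A pass of a scanning algorithm visits the groups in order. Cutting it after every $\lfloor\Gamma/d\rfloor$ groups gives $O(1)$ intervals per pass, so there are $\Omega(nd/M)$ passes. \qed

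\section{Technical lemmas}

\subsection{Proof of Lemma~\ref{lem:queries}}\label{app:queries}

We use the parameters of Appendix~\ref{app:lower}, and the following elementary fact. If $Z\ge0$ and $\Pr[Z\le t]\le t^{2p}$ for all $t\in(0,1]$, then
\begin{equation}\label{eq:neg}
\E Z^{-p}\le1+\int_1^\infty x^{-2}\,dx=2 .
\end{equation}

Choose all query blocks independently and uniformly in $[-1,1]^b$. For one block $q^{(t)}$, let $x^{(t)}=\exp(\rho Wq^{(t)})$, taken entrywise. Its entries lie in $[1/e,e]$, because $\rho b\le1$. The map $q^{(t)}\mapsto x^{(t)}$ is injective. Since $|\det W|=b^{b/2}$, its Jacobian determinant is at least $(\rho\sqrt b/e)^b$ in absolute value. Hence
\begin{equation}\label{eq:dens}
x^{(t)}\text{ has density at most }\big(e\sqrt b/(2\kappa)\big)^b .
\end{equation}
Write $\phi^{(s)}=x^{(1)}\otimes\dots\otimes x^{(s)}$. The rows of $\Phi$ are independent copies of $\phi^{(\ell)}$. For a matrix $A$ with $k$ columns, let $D(A)=\det(A^\top A)^{1/(2k)}$ be the geometric mean of its singular values.

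\begin{lemma}\label{lem:tensor}
If $A$ has $b^s$ columns and full column rank, then
\[ \E\|A\phi^{(s)}\|_2^{-b/2}\le\big((\kappa/20)^sD(A)\big)^{-b/2}. \]
\end{lemma}

\begin{proof}
For $x\in\R^b$, let $A_x$ be the matrix of the map $y\mapsto A(x\otimes y)$. It has $b^{s-1}$ columns, and full column rank when $x\ne0$. If $X$ is a $b\times b$ matrix with columns $x_1,\dots,x_b$, then $A(X\otimes\mathrm{Id})=[A_{x_1}|\cdots|A_{x_b}]$. By Fischer's inequality, the determinant of the Gram matrix of the right side is at most the product of the determinants of its diagonal blocks. Taking roots of order $2b^{s-1}$ gives
\[ D(A)^b\,|\det X|\le\prod_{i=1}^bD(A_{x_i}). \]
Thus any $b$ vectors from the set $\Omega=\{x\in[1/e,e]^b:D(A_x)\le\sigma D(A)\}$ have determinant at most $\sigma^b$ in absolute value.

This bounds the volume of $\Omega$. Suppose the volume is positive, and let $\Sigma=\E xx^\top$ for $x$ uniform in $\Omega$. For $b$ independent such columns, $b!\det\Sigma=\E(\det X)^2\le\sigma^{2b}$. The entropy of $x$ is $\ln\vol\Omega$, and is at most that of the centered Gaussian with covariance $\Sigma$. Using $b!\ge(b/e)^b$, we obtain
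\[ \vol\Omega\le\sqrt{(2\pi e)^b\det\Sigma}\le(7\sigma/\sqrt b)^b . \]
By \eqref{eq:dens}, $\Pr[D(A_{x^{(1)}})\le\sigma D(A)]\le(10\sigma/\kappa)^b$ for every $\sigma>0$. By \eqref{eq:neg} and $b\ge2$,
\[ \E\,D(A_{x^{(1)}})^{-b/2}\le\big((\kappa/20)D(A)\big)^{-b/2}. \]
Now repeat this step with $x^{(2)},\dots,x^{(s)}$, conditioning each time on the earlier factors. The last matrix is the single column $A\phi^{(s)}$, for which $D$ is the Euclidean norm.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $\xi=\epsilon^\alpha n^{-\delta/8}$. For $1\le s\le\ell$ and every subspace $E\subseteq\R^{b^s}$ of dimension at most $2\gamma b^s$,
\[ \E\big(\dist(\phi^{(s)},E)/\xi\big)^{-b/8}\le2 . \]
\end{lemma}

\begin{proof}
Fix $t\in(0,1]$. Let $A$ act as the identity on $E^\perp$ and as multiplication by $t\xi/n$ on $E$. Then $D(A)\ge(t\xi/n)^{2\gamma}$. We have $\|\phi^{(s)}\|_2\le e^\ell\sqrt N\le n$, so $\dist(\phi^{(s)},E)\le t\xi$ implies $\|A\phi^{(s)}\|_2\le2t\xi$. By Lemma~\ref{lem:tensor} and Markov's inequality, this has probability at most
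\[ \Big(t^{1-2\gamma}\cdot2\xi(20/\kappa)^\ell\cdot(n/\xi)^{2\gamma}\Big)^{b/2}. \]
The second factor is at most $n^{-\delta/8+o(1)}$, by \eqref{eq:kappa}. The third is at most $n^{2\gamma(c+2)}=n^{\delta/16}$. So the probability is at most $t^{b/4}$, and \eqref{eq:neg} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queries}]
For $1\le k\le m$, let $s=s(k)$ be the least integer with $k\le\gamma b^s$. Then $1\le s\le\ell$ and $b^s<bk/\gamma$.

Fix a set $I$ of $k$ rows and a set $J_0\subseteq[b]^s$ of size at least $(1-\gamma)b^s$. Let $\Psi$ be the matrix whose rows are the vectors $\phi_i^{(s)}$, $i\in I$, restricted to $J_0$. By Gram--Schmidt, $\sqrt{\det\Psi\Psi^\top}$ is a product of $k$ distances. Each is the distance from $\phi_i^{(s)}$ to the span of the earlier vectors and the coordinate vectors outside $J_0$. This span has dimension at most $2\gamma b^s$. Applying Lemma~\ref{lem:dist} conditionally to each row, and then Markov's inequality, gives
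\[ \Pr\Big[\sqrt{\det\Psi\Psi^\top}\le(\sigma\xi)^k\Big]\le(2\sigma^{b/8})^k . \]
For a given $k$ there are at most $n^k2^{b^s}\le(n2^{b/\gamma})^k$ pairs $(I,J_0)$. Take $\sigma=(6n)^{-8/b}2^{-8/\gamma}$, which is $n^{-o(1)}$ because $b\to\infty$. The total failure probability is at most $\sum_{k\ge1}3^{-k}<1$. Fix queries for which no pair fails.

By the Cauchy--Binet formula, $\det\Psi\Psi^\top$ is the sum of the squares of at most $\binom{b^s}{k}\le(eb/\gamma)^k$ minors. So every $\Psi$ has a $k\times k$ minor of absolute value at least $(\xi n^{-o(1)})^k$.

Now let $I$ and $J$ be as in the lemma, with $k=|I|$ and $s=s(k)$. By averaging, we can fix $z_{s+1},\dots,z_\ell$ so that the corresponding slice $J_0$ of $J$ has at least $(1-\gamma)b^s$ elements. On this slice, each row of $\Phi$ equals the corresponding row of $\Psi$ times a factor of at least $e^{-\ell}=n^{-o(1)}$. This gives a minor of $\Phi_{I,J}$ of absolute value at least $(\xi n^{-o(1)})^k\ge(\epsilon^\alpha n^{-\delta/4})^k$.
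\end{proof}

\subsection{Proof of Lemma~\ref{lem:param}}\label{app:param}

Let $\lambda=\ln((\ln n)/\beta)$, so that $\lambda\to\infty$ and $\lambda\le\ln\ln n$. Consider integers $t=x\ln n/\lambda$, with $x$ in a fixed compact subset of $(0,\infty)$. Then $t\to\infty$, $t=o(\log n)$, and $t/\beta=xe^\lambda/\lambda\to\infty$. Moreover
\[ t\ln(t/\beta)=t(\lambda-\ln\lambda+O(1))=(x+o(1))\ln n . \]
Since $t!=t^te^{-O(t)}$, we get $\eta_t=n^{-x+o(1)}$. The tail $\sum_{t'\ge t}\eta_{t'}$ lies between $\eta_t$ and $2\eta_t$, and $e^\beta=n^{o(1)}$. Hence $g=(c+o(1))\ln n/\lambda$, which proves the claims about $g$, $(\beta/g)^g$ and $\eta_t$.

Next, $g=o(d)$, and $(d/t)^t\le\binom{d+t}{t}\le(2ed/t)^t$ for $1\le t\le d$. For $t\in[\zeta g,g]$ this gives $\ln\binom{d+t}{t}=(1+o(1))\,t\ln(d/g)$, which proves the estimates for $r$ and $\binom{d+t}{t}$. Finally, $d\le\binom{d+t}{t}$ for $t=\lceil\zeta g\rceil$. So $d\le r^{\zeta+o(1)}$ for every constant $\zeta\in(0,1)$, and therefore $d=r^{o(1)}$. \qed

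\end{document}
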